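# Public friend counts and the resistance of network-based rating to bribery

Claude

*Autonomous unpublished manuscript*

## Abstract

In the personalised rating system of Grandi and Turrini, each customer of a restaurant sees the average evaluation in his or her neighbourhood. When everyone votes, hiding the customers' positions makes the system bribery-proof. We ask how much of this protection remains when friend lists are hidden but friend *counts* are public.

We assume that everyone votes, that customers are placed on the network at random, and that evaluations are at least $1/2$, so that the briber's budget does not bind. Expected revenue is measured in units of the average room for raising an evaluation. If a fully informed briber can earn $\varepsilon n$ from $n$ customers, then paying by the logarithm of the degree earns at least $\varepsilon n\ln\frac{1+\varepsilon}{1-\varepsilon}/\ln n$. For fixed $\varepsilon$ this is asymptotically optimal in the worst case, including the constant. More generally, we find the order of the worst-case revenue for all numbers of customers and friendships, whenever the informed revenue lies between $1$ and $(1-\Omega(1))n$. For a given degree distribution and unrestricted network size we find it exactly.

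## 1 Introduction

A restaurant owner would like to buy some good reviews. The platform she is listed on shows each customer only the opinions of that customer's friends, so some reviews are worth more than they cost and others less. The platform keeps friend lists private, and she cannot tell which are which. Next to each reviewer's name, however, it prints a number: *214 friends*.

Grandi and Turrini (2016) introduced this system under the name $\mathbb P$-rating. They proved that, when everyone votes, an owner who knows the network can profit from bribery, while an owner who knows only its shape cannot. Our owner is in between. A customer's influence depends on the degrees of his or her *friends*, which she does not see. Two customers with the same friend count may be her best and her worst investment. How much of the informed revenue can she still obtain, and how should she pay?

**Our contribution.** We answer this question when all customers vote, are placed uniformly at random, and give evaluations of at least $1/2$. Write $R$ for the normalised expected revenue of a fully informed owner.

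- If $R=\varepsilon n$, a payment logarithmic in the degree earns at least $R\ln\frac{1+\varepsilon}{1-\varepsilon}/\ln n$ (Proposition 5). For fixed $\varepsilon$, no strategy based on friend counts has an asymptotically better guarantee, even if it also uses the shape of the network. The logarithm is asymptotically the only fixed monotone rule with this guarantee (Corollary 10).
- Our main result gives the worst-case revenue over networks with $n$ customers, at most $m$ friendships and $R\ge\rho$, for $1\le\rho\le(1-\Omega(1))n$ (Theorem 9). It is asymptotically exact in one regime and tight up to constants in the other. In particular, hiding friend lists divides the revenue by at most $O(\min\{\sqrt n,m^{1/3}\})$, and this order is attained.
- Over networks of any size with a given degree distribution, the worst case is the value of a linear program. It is attained by a rule that never loses in expectation on any network, and knowing the shape does not improve it (Theorem 12).

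We also extend the guarantees, with a constant loss, to arbitrary sets of non-voters, provided that every customer sees a voter and evaluations are bounded away from $1$ (Proposition 13).

**Related research lines.**

- **Bribery in rating systems.** Grandi, Stewart and Turrini (2018, 2020) continued the study of $\mathbb P$-rating and proved that optimal bribery is NP-complete in general, even on a known network. Saúde et al. (2020) consider reputation-based rankings, and Zhou et al. (2019) take a game-theoretic view. We know of no earlier bounds for a briber who sees only degrees.

- **The friendship paradox.** Friends are on average more popular than people in general (Feld, 1991). The degree of a random friend of a random person even dominates that person's degree stochastically (Cao and Ross, 2016). Cantwell, Kirkley and Newman (2021) show that an attribute exhibits the paradox exactly when it correlates positively with a quantity that is, up to self-loops, the influence weight. Our Proposition 3 translates these facts into the language of bribery. They give the sign of the revenue, and our results compare its size with the informed optimum. Lemma 4 is a form of the sharp bound on Jeffreys' divergence in terms of total variation (Gilardoni, 2006; Sason, 2014, Proposition 4).

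- **The value of network information.** Related questions have been studied for pricing (Candogan, Bimpikis and Ozdaglar, 2012), including pricing by degree (Fainmesser and Galeotti, 2016), and for seeding a diffusion (Akbarpour, Malladi and Saberi, 2017). These works concern different payoffs.

**Paper structure.** Section 2 recalls the model and adds friend counts. Section 3 constructs bribing strategies, and Section 4 determines the worst case. Section 5 admits non-voters, and Section 6 concludes.

## 2 Basic setup

### 2.1 Restaurant and customers

Friendships among a set $C$ of $n$ customers form a simple undirected graph $E$, which need not be connected. The neighbourhood $N(c)$ consists of $c$ and the friends of $c$. Following Grandi and Turrini, the *degree* of $c$ is $d_c=|N(c)|$, the friend count plus one.

Each customer has an evaluation $\mathit{eval}(c)\in[0,1]\cup\{*\}$. Those with $\mathit{eval}(c)\neq *$ form the set $V$ of *voters*, and every neighbourhood is assumed to contain a voter. The $\mathbb P$-rating seen by $c$ is the average evaluation in $N(c)\cap V$.

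### 2.2 Utilities and strategies

The restaurant's utility is the sum of all $\mathbb P$-ratings. Exchanging the order of summation gives

$$u^0=\sum_{c\in V}w^V_c\,\mathit{eval}(c),\qquad w_c^V=\sum_{k\in N(c)}\frac1{|N(k)\cap V|},\qquad \sum_{c\in V}w^V_c=n .$$

The numbers $w^V_c$ are the *influence weights*, and we write $w_c=w^C_c$.

A *strategy* is a map $\sigma:C\to[0,1]$ with $\sum_c\sigma(c)\le u^0$. It raises a voter's evaluation to $\min\{1,\mathit{eval}(c)+\sigma(c)\}$, and turns a paid non-voter into a voter with evaluation $\sigma(c)$. Its *revenue* $\mathbf r(\sigma)$ is the increase in utility minus the total payment.

Until Section 5 we assume that $V=C$ and that all evaluations are at least $1/2$. Paying $c$ more than $1-\mathit{eval}(c)$ is wasteful. Any payments that avoid such waste are affordable, since $u^0\ge n/2$, and they earn

$$\mathbf r(\sigma)=\sum_{c\in C}(w_c-1)\sigma(c).\tag{1}$$

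### 2.3 Friend counts and tariffs

As in the unknown-positions model of Grandi and Turrini, the owner knows $\mathit{eval}$ and the customers are placed on $E$ by a uniformly random permutation. We additionally tell her the degree of each customer.

**Definition 1.** A *tariff* is a function $g:\{1,2,\dots\}\to[0,1]$. It prescribes the payments $\sigma(c)=(1-\mathit{eval}(c))\,g(d_c)$, and is *monotone* if it is non-decreasing. Its *yield* on $E$ is
$$r_E(g)=\sum_{c}(w_c-1)\,g(d_c).$$

**Definition 2.** With $x^+=\max\{x,0\}$, let
$$R(E)=\sum_c(w_c-1)^+,\qquad D(E)=\max_g r_E(g)=\sum_{i}\Big(\sum_{c:\,d_c=i}(w_c-1)\Big)^+ .$$

We omit $E$ when it is clear. Let $h$ be the average of $1-\mathit{eval}(c)$, which we assume to be positive.

**Lemma 1.** *A tariff $g$ has expected revenue $h\,r(g)$. The optimal expected revenue is $hR$ for an owner who sees the network and the placement. It is $hD$ for an owner who sees the shape of the network and each customer's degree.*

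*Proof.* At any given position, the expected value of $1-\mathit{eval}$ is $h$. With (1) this gives the first claim. The informed owner raises to $1$ exactly the customers with $w_c>1$, which gives the second. Given all degrees, each customer is uniformly distributed over the positions of his or her degree. So the other owner raises to $1$ exactly the degree classes of average weight above $1$, which gives the third. ∎

From now on we measure revenue in units of $h$.

**Discussion.** As in the original model, the owner does not use the realised value of $u^0$ as a signal about the placement. If all evaluations are equal it carries no such information, and a tariff earns $h\,r(g)$ with certainty. If evaluations are only known to be at least $e\in(0,1/2)$, scaling payments by $e/(1-e)$ keeps them affordable, and the guarantees of our tariffs shrink by that factor.

The two quantities also have a probabilistic meaning. Let $X$ be a uniform customer and $Y$ a uniform member of $N(X)$, so that $\Pr[Y=c]=w_c/n$. Then $R/n$ is the total variation distance between $X$ and $Y$, and $D/n$ is the distance between their degrees.

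## 3 Bribes under public friend counts

In this section we express yields as sums over friendships, and use this to construct tariffs.

### 3.1 Flows of influence

We always write an edge as $uv$ with $d_u\le d_v$. Its *flow* is $f_{uv}=1/d_u-1/d_v\ge0$. Let $F(S)$ be the total flow of a set $S$ of edges, and let $F=F(E)$.

**Lemma 2.** *For every tariff $g$,*
$$r(g)=\sum_{uv\in E}f_{uv}\,\big(g(d_v)-g(d_u)\big).\tag{2}$$
*Moreover $D\le R\le F\le |E|$ and $F<n$. If no customer has both a friend of lower degree and a friend of higher degree, then $R=F$.*

*Proof.* We have $w_c-1=\sum_{k\in N(c)}(1/d_k-1/d_c)$. Hence for every $s\in[0,1]^C$,
$$\sum_c(w_c-1)s_c=\sum_{uv\in E}f_{uv}(s_v-s_u).$$
This gives (2). The maximum of the left side over $s$ is $R$, so $D\le R\le F$. Under the last hypothesis, the indicator of having a friend of lower degree attains $F$. Finally, $f_{uv}<1/d_u$ gives $F\le|E|$ and $F\le\sum_c(d_c-1)/d_c<n$. ∎

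**Example 1.** For $2\le i<j$, let $B_{ij}$ be the complete bipartite network with $j-1$ customers of degree $i$ and $i-1$ customers of degree $j$. It has $R=F$, and its flow per customer is
$$\beta(i,j)=\frac{(i-1)(j-1)}{ij}\cdot\frac{j-i}{i+j-2}.$$
The networks $B_{2,3}$ and $B_{3,4}$ have flows $1/3$ and $1/2$, so their disjoint union has $R=5/6$. But $D=1/2$: the profitable customer of $B_{2,3}$ has degree $3$, and cannot be told apart from the three unprofitable customers of $B_{3,4}$.

**Proposition 3.** *A tariff has non-negative yield on every network if and only if it is non-decreasing on $\{2,3,\dots\}$. A strictly increasing tariff has positive yield on every network with $R>0$.*

*Proof.* Degree $1$ never occurs on an edge, so sufficiency follows from (2). If $g(j)<g(i)$ with $2\le i<j$, the yield on $B_{ij}$ is negative. If $R>0$, some edge has positive flow, and (2) gives the last claim. ∎

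So once friend counts are public, hiding friend lists never turns a bribable network into a bribery-proof one. It remains to see how far it reduces the revenue. We shall repeatedly use the fact that every term of (2) is non-negative for a monotone tariff.

### 3.2 The logarithmic tariff

For $0\le x<1$ let
$$\psi(x)=x\ln\frac{1+x}{1-x}.$$
This function is increasing and satisfies $\psi(x)\ge2x^2$. The ratio $\psi(x)/x^2$ extends continuously to $0$.

**Lemma 4.** *Every set $S$ of edges satisfies $\sum_{uv\in S}f_{uv}\ln(d_v/d_u)\ge n\,\psi(F(S)/n)$.*

*Proof.* Assume $S\neq\emptyset$, and let $p=\sum_S1/d_u$ and $p'=\sum_S1/d_v$. Then $p-p'=F(S)$ and $p+p'\le\sum_c(d_c-1)/d_c<n$. The log-sum inequality states that $\sum x_i\ln(x_i/y_i)\ge(\sum x_i)\ln(\sum x_i/\sum y_i)$ for positive numbers. Applying it in both directions and adding,
$$\sum_{S}f_{uv}\ln\frac{d_v}{d_u}\ \ge\ (p-p')\ln\frac p{p'}=F(S)\ln\frac{p+p'+F(S)}{p+p'-F(S)}\ \ge\ F(S)\ln\frac{n+F(S)}{n-F(S)}.\qquad∎$$

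Taking $S=E$ and using $F\ge R$, we obtain:

**Proposition 5.** *On every network with $n\ge2$ customers, the tariff $g(d)=\min\{1,\ln d/\ln n\}$ has yield at least $n\,\psi(R/n)/\ln n$.*

### 3.3 Small and large degrees

When the network is sparse or $R/n$ is small, the owner can do better by treating extreme degrees separately. Let $E_b$ be the set of edges whose two ends both have degree at least $b$.

**Lemma 6.**

*(a) For an integer $b\ge1$, the tariff $g(d)=\min\{d,b\}/b$ satisfies $F(E\setminus E_b)\le b\,r(g)$.*

*(b) For a real $b\ge1$, the tariff $g(d)=(1-b/d)^+$ satisfies $F(E_b)^2\le|E|\,r(g)/b$.*

*(c) Let $q\ge1$ be an integer, and let $n'$ customers have degree at least $2q$. Some monotone tariff $g$, determined by $q$ and the degree sequence, satisfies $F(E_{2q})\le9\lceil n'/q\rceil\,r(g)$.*

*Proof.* (a) Along an edge of positive flow outside $E_b$, the tariff rises by at least $1/b$.

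(b) Along an edge of $E_b$, the tariff rises by $bf_{uv}$. Hence $r(g)\ge b\sum_{E_b}f_{uv}^2$, and the Cauchy–Schwarz inequality gives the claim.

(c) Assume $n'\ge1$. List the $n'$ customers by non-decreasing degree, and *mark* the degrees found in places $1,q+1,2q+1,\dots$ and $n'$. A *gap* is an open interval between consecutive marked degrees. There are at most $\lceil n'/q\rceil$ gaps, and fewer than $q$ customers have their degree in any one gap.

Split each gap $(i,j)$ in two according to whether $1/d$ is nearer to $1/i$ or to $1/j$, with ties going to $i$. Number the marked degrees and half-gaps $0,1,2,\dots$ in increasing order. Let $g(d)$ be the number assigned to $d$, divided by $3\lceil n'/q\rceil$. Extend $g$ as a constant below the first mark and above the last.

Call an edge *cut* if $g$ differs at its two ends. By (2), the total flow $Z$ of cut edges is at most $3\lceil n'/q\rceil r(g)$. It suffices to show that the uncut edges of $E_{2q}$ carry at most $2Z$.

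For a customer $c$ in a gap $(i,j)$, let $\delta_c$ be the distance from $1/d_c$ to $\{1/i,1/j\}$. An uncut edge $uv\in E_{2q}$ of positive flow lies inside a half-gap, so its flow is $|\delta_u-\delta_v|$. Charge this flow to the end with the larger $\delta$. Then $c$ is charged at most $q\delta_c$.

On the other hand, $c$ has at least $2q-1$ friends, of whom at least $q$ lie outside its gap. The edges to these friends are cut, and each has flow at least $\delta_c$. So the charge on $c$ is at most the flow of the cut edges at $c$. Summing over $c$ counts each cut edge at most twice. ∎

**Proposition 7.** *Let $E$ have at most $m$ edges and $R\ge\rho>0$. Some monotone tariff determined by $m$ and the degree sequence has yield at least $R/(40\min\{\sqrt n,m^{1/3}\})$. Some monotone tariff determined by $m$ and $\rho$ has yield at least $\rho/(8\sqrt{m/\rho})$.*

*Proof.* Let $q=\lceil\min\{\sqrt n,m^{1/3}\}\rceil$. In Lemma 6(c) we have $n'\le\min\{n,2m/q\}$, so $\lceil n'/q\rceil\le2q$. Take $g_1$ from part (a) with $b=2q$, and $g_2$ from part (c). Then
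$$R\le F\le 2q\,r(g_1)+18q\,r(g_2)=20q\;r\!\left(\tfrac{g_1+9g_2}{10}\right),$$
which proves the first claim.

For the second, let $b=\lceil\sqrt{m/\rho}\,\rceil$. Since $\rho\le m$, we have $b\le2\sqrt{m/\rho}$. One of $E\setminus E_b$ and $E_b$ has flow at least $\rho/2$. So the average of the tariffs in parts (a) and (b) has yield at least
$$\frac12\min\Big\{\frac{\rho}{2b},\frac{b\rho^2}{4m}\Big\}\ge\frac{\rho}{8\sqrt{m/\rho}}.\qquad∎$$

## 4 Boundaries of bribery by friend counts

We now determine the worst case, first for networks of a given size and then for networks with a given degree distribution.

### 4.1 All vote, given size

The cancellation in Example 1 can be repeated along a ladder of degrees. The informed owner collects the flow of every rung, while a tariff collects about one rung's worth.

**Lemma 8.** *Let $2\le a_0<\dots<a_k$ and $L$ be integers with $k\ge1$ and $a_t\le La_{t-1}$ for all $t$. Let $\beta=\min_t\beta(a_{t-1},a_t)$ and $\rho>0$. There is a network with at most $\rho/\beta+2L\sum_{t=1}^ka_t$ customers, all of degree at most $a_k$, such that*
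$$R\ge\rho\qquad\text{and}\qquad D\le\rho/k+2/a_0 .$$

*Proof.* We need a component whose flow can be finely adjusted. For $i<j$, start from cliques on $x_1,\dots,x_i$ and on $y_1,\dots,y_j$, and choose any collection of pairs $\{s,s'\}\subseteq\{1,\dots,i\}$. For each chosen pair, replace the edges $x_sx_{s'}$ and $y_sy_{s'}$ by $x_sy_{s'}$ and $x_{s'}y_s$. The degrees remain $i$ and $j$, and the number of edges between the two degrees can be any even number up to $i(i-1)$.

For rung $t$, put $i=a_{t-1}$ and $j=a_t$. Take as many copies of $B_{ij}$ as possible without exceeding total flow $\rho/k$, and add $L$ adjustable components. These can supply $Li(i-1)$ edges between the two degrees, more than $B_{ij}$ has. So the flow $F_t$ of the rung can be made to satisfy
$$0\le F_t-\rho/k\le2(1/a_{t-1}-1/a_t).$$
The rung has at most $\rho/(k\beta)+2La_t$ customers.

Take the disjoint union of all rungs. By Lemma 2, $R=\sum_tF_t\ge\rho$. For every tariff $g$, telescoping gives
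$$r(g)=\sum_tF_t\big(g(a_t)-g(a_{t-1})\big)\le\frac\rho k+\sum_t\Big(F_t-\frac\rho k\Big)\le\frac\rho k+\frac2{a_0}.\qquad∎$$

Let $\Phi(n,m,\rho)$ be the least value of $D$ over networks with $n$ customers, at most $m$ edges and $R\ge\rho$. We consider only triples for which such a network exists.

**Theorem 9.** *Fix $\varepsilon_0<1$, let $1\le\rho\le\varepsilon_0n$, and put*
$$\varepsilon=\frac\rho n,\qquad M=\min\Big\{\rho,\frac mn\Big\},\qquad K=\min\Big\{\sqrt n,\ m^{1/3},\ \sqrt{m/\rho}\Big\}.$$

*(a) As $\varepsilon M\to\infty$,*
$$\Phi(n,m,\rho)=(1+o(1))\,\frac{n\,\psi(\varepsilon)}{\ln(\varepsilon M)} .$$

*(b) If $\varepsilon M\le Q$ for a constant $Q$, then $\Phi(n,m,\rho)=\Theta(\rho/K)$, with constants depending only on $Q$.*

*In both cases the lower bound is earned by a monotone tariff that depends only on $m$, $\rho$ and the degree sequence.*

*Proof.* In part (a), write $\Lambda=\ln(\varepsilon M)$ and $\eta=\Lambda^{-1/2}$. We take $\Lambda$ large and let constants depend on $\varepsilon_0$. Uniformly for $\varepsilon\le\varepsilon_0$, we have $\psi(\varepsilon)=\Theta(\varepsilon^2)$ and $\psi((1+o(1))\varepsilon)=(1+o(1))\psi(\varepsilon)$.

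*Lower bound in (a).* Let $b=\lceil1/\varepsilon\rceil<M$, and let $S$ be the set of edges with both degrees in $[b,M)$. We use four monotone tariffs.

- Let $g_0(d)$ be $\ln(d/b)/\ln(M/b)$, truncated to $[0,1]$. Since $\ln(M/b)\le\Lambda$, Lemma 4 gives $r(g_0)\ge n\psi(F(S)/n)/\Lambda$.
- Let $g_1$ be the tariff of Lemma 6(a). The edges with $d_u<b$ have flow at most $2r(g_1)/\varepsilon$.
- Let $g_2$ be the indicator of $d\ge M$. The edges with $d_u<M\le d_v$ have flow $r(g_2)$.
- If $M=m/n$, let $g_3$ be the tariff of Lemma 6(b) with parameter $M$, so that $F(E_M)\le\sqrt{n\,r(g_3)}$. Otherwise $M=\varepsilon n$. Then let $g_3$ be the tariff of Lemma 6(c) with $q=\lfloor M/2\rfloor$, so that $F(E_M)=O(r(g_3)/\varepsilon)$.

The last three items cover every edge outside $S$. Put
$$g=(1-3\eta)g_0+\eta(g_1+g_2+g_3).$$
If $r(g)\ge n\psi(\varepsilon)/\Lambda$ we are done. Otherwise, for $i=1,2,3$,
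$$r(g_i)\le r(g)/\eta=O(\varepsilon^2n\Lambda^{-1/2}).$$
Hence $F(E\setminus S)=O(\varepsilon n\Lambda^{-1/4})$. Since $F\ge\varepsilon n$, we get $F(S)\ge(1-o(1))\varepsilon n$, and therefore
$$r(g)\ge(1-3\eta)\,r(g_0)\ge(1-o(1))\,n\psi(\varepsilon)/\Lambda .$$

*Upper bound in (a).* Let $\varepsilon'=(1+\eta)\varepsilon$, and apply Lemma 8 with
$$\lambda=\frac{1+\varepsilon'}{1-\varepsilon'},\qquad a_t=\Big\lceil\frac{\Lambda}{\varepsilon}\lambda^t\Big\rceil,\qquad k=\Big\lfloor\frac{\Lambda-2\ln\Lambda}{\ln\lambda}\Big\rfloor .$$
Here $\lambda=O(1)$ and $\lambda-1\ge2\varepsilon$. So the $a_t$ increase strictly, and we may take $L=O(1)$. The choice of $k$ gives $\lambda^k\Lambda/\varepsilon\le M/\Lambda$. Summing a geometric series,
$$\sum_t a_t=O\big(M/(\varepsilon\Lambda)\big)=O(n/\Lambda).$$

Next, $a_t/a_{t-1}=\lambda+O(\varepsilon/\Lambda)$ and $\beta(i,j)\ge(1-2/i)\frac{j-i}{j+i}$. As $\frac{\lambda-1}{\lambda+1}=\varepsilon'$, it follows that $\beta\ge\varepsilon'(1-O(1/\Lambda))$. The number of customers is thus at most
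$$\frac n{1+\eta}+O\Big(\frac n\Lambda\Big)\le n .$$
We add isolated customers to reach $n$, which changes neither $R$ nor $D$. There are at most $na_k\le nM\le m$ edges. Finally,
$$D\le\rho/k+1=(1+o(1))\,n\psi(\varepsilon)/\Lambda+1 .$$
The last term is negligible, because $n\psi(\varepsilon)\ge2\varepsilon^2n\ge2e^\Lambda$.

*Part (b).* The lower bound is Proposition 7. For the upper bound let $k=\lfloor\gamma K\rfloor$, where $\gamma>0$ is small in terms of $Q$.

If $k<2$, then $K=O(1)$, and so $\min\{n,m\}=O(\rho)$. By Lemma 2, every admissible network then has $D=O(\rho)=O(\rho/K)$.

If $k\ge2$, apply Lemma 8 with $a_t=k+t$ and $L=2$. For $k\le i<2k$,
$$\beta(i,i+1)=\frac{i-1}{(i+1)(2i-1)}\ge\frac1{12k}.$$
So the network has at most $12\rho k+8k^2$ customers and at most $12\rho k^2+8k^3$ edges. Observe that
$$\rho K\le\min\{\rho\sqrt n,\sqrt{\rho m}\}=n\sqrt{\varepsilon M}\le n\sqrt Q .$$
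The two counts are therefore at most $(12\gamma\sqrt Q+8\gamma^2)n\le n$ and $(12\gamma^2+8\gamma^3)m\le m$. After adding isolated customers, we have an admissible network with $D\le(\rho+2)/k=O(\rho/K)$. ∎

The theorem shows that Proposition 5 is sharp, and its proof shows that the logarithm is forced.

**Corollary 10.** *Fix $\varepsilon\in(0,1)$ and let $n\to\infty$. The least value of $D$ over networks with $n$ customers and $R\ge\varepsilon n$ is $(1+o(1))\,n\psi(\varepsilon)/\ln n$. If monotone tariffs $g_n$ have yield at least $(1-o(1))\,n\psi(\varepsilon)/\ln n$ on all these networks, then*
$$\max_{1\le d\le n}\Big|g_n(d)-\frac{\ln d}{\ln n}\Big|\to0 .$$

*Proof.* The first claim is Theorem 9(a) with $m=n^2$. For the second, keep $k$ and $a_t$ from its proof, so that the assumed yield is $(1-o(1))\rho/k$.

For each $t$, take the fewest copies of $B_{a_{t-1},a_t}$ with total flow at least $\rho$. They have flow $(1+o(1))\rho$ and at most $\rho/\beta+2a_k\le n$ customers. Pad them with isolated customers. By (2), uniformly in $t$,
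$$g_n(a_t)-g_n(a_{t-1})\ge(1-o(1))/k .$$
Summing from both ends of the ladder and using $0\le g_n\le1$ gives $g_n(a_t)=t/k+o(1)$. Also $\ln a_t/\ln n=t/k+o(1)$. Since $k\to\infty$, monotonicity extends the estimate to all degrees. ∎

**Corollary 11.** *For $n\ge5$ and $m\ge4$, the largest value of $R/D$ over networks with $n$ customers, at most $m$ edges and $R>0$ is $\Theta(\min\{\sqrt n,m^{1/3}\})$.*

*Proof.* The upper bound is Proposition 7. For the lower bound, use Theorem 9(b) with $\rho=1$. An admissible network exists because $R(B_{2,5})=6/5$. ∎

### 4.2 All vote, given degree distribution

The owner sees the degree distribution, so she may prefer a guarantee tailored to it. Let $\mu$ be a finitely supported distribution on the positive integers, with rational probabilities, and let $\varepsilon>0$ be rational. Let $\mathcal N$ be the set of networks, of any size $n$, that have $n\mu_i$ customers of each degree $i$ and satisfy $R\ge\varepsilon n$.

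For distinct $i,j$ in the support, let $\ell_{ij}=|1/i-1/j|$. Let $P$ be the polytope of vectors $x_{ij}=x_{ji}\ge0$ with
$$\sum_{i<j}x_{ij}\ge\varepsilon,\qquad\sum_{j\ne i}\frac{x_{ij}}{\ell_{ij}}\le(i-1)\mu_i\quad\text{for all } i.\tag{3}$$
We call the second sum the *load* of degree $i$. Define
$$\tau=\min_{x\in P}\ \max_s\sum_{i\le s<j}x_{ij},$$
where $s$ ranges over the support. This is the value of a linear program.

On a given network, the best tariff may be far from monotone. The next result shows that this freedom, and the knowledge needed to use it, are worthless in the worst case.

**Theorem 12.** *If $\mathcal N\neq\emptyset$, then*
$$\max_{g\text{ monotone}}\ \inf_{E\in\mathcal N}\frac{r_E(g)}n\ =\ \min_{E\in\mathcal N}\frac{D(E)}n\ =\ \tau .$$

*Proof.* Write $\langle x,g\rangle=\sum_{i<j}x_{ij}(g(j)-g(i))$. For $E\in\mathcal N$, let $nx_{ij}$ be the total flow between degrees $i$ and $j$. It is carried by $nx_{ij}/\ell_{ij}$ edges. Hence $x\in P$, and $r_E(g)=n\langle x,g\rangle$ by Lemma 2.

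The sum in the definition of $\tau$ is $\langle x,g\rangle$ for the indicator $g$ of $d>s$. By the minimax theorem, some convex combination $g$ of these indicators has $\langle x,g\rangle\ge\tau$ on all of $P$. This $g$ is monotone. Since $r_E(g)\le D(E)$, it remains to find $E\in\mathcal N$ with $D(E)\le\tau n$.

Take a rational optimal $x$, with common denominator $T$. Represent it by $Tx_{ij}$ copies of the interval $[i,j)$, each carrying flow $1/T$. No point lies in more than $T\tau$ intervals. Colouring greedily in order of left endpoints splits them into at most $T\tau$ families of pairwise disjoint intervals.

We close the holes in each family at random. Let a family be $[i_1,j_1),\dots,[i_p,j_p)$ from left to right, and write $\ell_t=\ell_{i_tj_t}$. Put $y_0=i_1$ and $y_p=j_p$. For $0<t<p$ put
$$y_t=\begin{cases}j_t&\text{with probability }\dfrac{1/\ell_t}{1/\ell_t+1/\ell_{t+1}},\\[2mm] i_{t+1}&\text{otherwise.}\end{cases}$$
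Replace $[i_t,j_t)$ by $[y_{t-1},y_t)$, which contains it. Let $x'$ be the expectation of the resulting flow vector. It is rational and has the same total flow as $x$.

No load increases. Indeed, the $t$-th interval originally put load $1/(T\ell_t)$ on each of its endpoints, and enlarging it can only reduce this amount. The two new intervals meeting at $y_t$ thus put at most $(1/\ell_t+1/\ell_{t+1})/T$ there. In expectation this is at most $1/(T\ell_t)$ on $j_t$ and at most $1/(T\ell_{t+1})$ on $i_{t+1}$, as before. So $x'\in P$.

Each family now telescopes. For *any* tariff $g$ it contributes $(g(y_p)-g(y_0))/T\le1/T$. Hence $\langle x',g\rangle\le\tau$ for every tariff.

Finally we realise $x'$. Note that (3) allows no flow at degree $1$. For a sufficiently divisible $n$, take $nx'_{ij}/F(B_{ij})$ copies of $B_{ij}$ for all $2\le i<j$. By (3), these use at most $n\mu_i$ customers of degree $i$. Arrange the remaining customers of degree $i$ into cliques of size $i$. The resulting network has degree distribution $\mu$. It has $R=F\ge\varepsilon n$ by Lemma 2, and $D\le\tau n$. ∎

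## 5 Bribes with non-voters

We now allow $V\neq C$, and let $z=|C\setminus V|$. Friend counts include non-voters, so they no longer tell the owner how many reviews a customer sees. The quantities $R$ and $r(g)$ are still computed from the weights $w_c=w_c^C$.

**Proposition 13.** *Let $0<\theta\le1/4$. Suppose that every neighbourhood contains a voter and that all voters' evaluations lie in $[1/2,1-\theta]$. Then on every network and for every placement:*

*(a) no strategy has revenue above $R+z$;*

*(b) for each monotone tariff $g$, a randomised strategy that uses only evaluations and degrees has expected revenue at least $\frac{\theta^2}2\,(r(g)+z)$.*

*Proof.* (a) Let $W\supseteq V$ be the set of voters after $\sigma$ is executed. Then $w_c\le w^W_c\le w^V_c$ for all $c$, and so
$$\mathbf r(\sigma)\le\sum_{c\in W}(w_c^W-1)\sigma(c)\le\sum_{c\in W}(w_c-1)^++\sum_{c\in W}(w^W_c-w_c).$$
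Since $\sum_{W}w^W_c=n=\sum_Cw_c$, the last sum equals $\sum_{c\notin W}w_c$. This is at most $z+\sum_{c\notin W}(w_c-1)^+$.

(b) We have $u^0\ge n/2$. Let $\sigma_1$ pay $\theta$ to every voter. It is affordable and raises every $\mathbb P$-rating by $\theta$, so it earns $\theta z$. If $z>n/3$, then $r(g)<n<3z$ and $\sigma_1$ suffices.

Otherwise, let $\sigma_2$ pay $\theta g(d_c)$ to each voter and $1-\theta+\theta g(d_c)$ to each non-voter. It costs at most $\theta n+(1-\theta)n/3\le n/2$. Think of it as acting in two steps. First every non-voter receives the evaluation $1-\theta$, which lowers no $\mathbb P$-rating. Then, with everyone voting, each customer is paid $\theta g(d_c)$. By (1),
$$\mathbf r(\sigma_2)\ge\theta\,r(g)-(1-\theta)z .$$
Playing $\sigma_2$ with probability $\theta/2$, and $\sigma_1$ otherwise, earns at least $\theta^2r(g)/2+\theta z/2$ in expectation. ∎

Under these assumptions, Proposition 7 therefore secures a fraction $\theta^2/(80\min\{\sqrt n,m^{1/3}\})$ of the informed revenue on networks with at most $m\ge1$ edges. If the informed revenue is $\varepsilon n$ and $n\ge3$, then $R$ or $z$ is at least $\varepsilon n/2$, and Proposition 5 secures $\theta^2\varepsilon^2n/(4\ln n)$.

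## 6 Concluding remarks

When everyone votes, complete secrecy about positions removes all expected profit from bribing $\mathbb P$-rating. In our setting, publishing friend counts restores some profit on every bribable network. If the informed revenue is a fixed positive amount per customer, hiding the friend lists costs the briber at most a factor of order $\ln n$, and only a constant factor when the average degree is bounded. A platform that relies on secrecy should therefore regard friend counts as part of the secret.

Several questions remain. We have not found the constants in Theorem 9(b), and the theorem does not cover $\rho<1$ or $\rho/n\to1$. With non-voters we give guarantees but do not determine the worst case. It would also be interesting to treat a budget too small to pay most customers, and friend counts that are published only in rounded form.
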